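\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\def\L{{\mathbf{L}}}
\def\S{{\mathbf{S}}}
\def\M{{\mathbf{M}}}
\def\X{{\mathbf{X}}}
\def\U{{\mathbf{U}}}
\def\V{{\mathbf{V}}}
\def\W{{\mathbf{W}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\lE}{\mathcal{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
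\newcommand{\rms}[1]{\left\Vert #1 \right\Vert_{\mathrm{rms}}}
\newcommand{\act}[1]{\langle #1 \rangle}

\title{Robust Matrix Recovery up to the Optimal Breakdown Point\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Robust Principal Component Analysis when an adversary, who sees the low-rank matrix, overwrites a fraction $\alpha$ of every row and every column. The standard convex and non-convex guarantees require $\alpha=O(1/r)$, where $r$ is the rank. We show that a matrix with uniformly random singular subspaces can be recovered in polynomial time for every fixed $\alpha<1/4$, with rank as large as a small power of the dimension. At $\alpha=1/4$ recovery is impossible for any method. The singular values are arbitrary, the convergence is linear, and the error under dense noise is proportional to the noise level. The running time is the size of the matrix times a polynomial in the rank and in logarithmic factors. The algorithm solves sum-of-squares relaxations of constant degree, and its analysis rests on a central limit theorem for their pseudo-solutions. The degree is obtained by compactness, so the exponents depend on $\alpha$ and are not explicit.
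\end{abstract}

\section{Introduction}

We study the recovery of an unknown matrix $\L\in\reals^{m\times n}$ of rank at most $r$ from
\begin{equation}\label{eq:model}
\M=\L+\S+\mathbf{E},
\end{equation}
where the entries of $\mathbf{E}$ are at most $\nu$ in absolute value and $\S$ is sparse. Both are chosen by an adversary who knows $\L$. The only restriction on $\S$ is that its support occupies at most a fraction $\alpha$ of each row and each column. The supremum of the fractions that a method tolerates is its \emph{breakdown point}.
\medskip

This is the problem of \emph{Robust Principal Component Analysis (PCA)} \cite{CLMW,CSPW}. It is usually approached through a convex program such as
\begin{equation}\label{eq:convex}
\min\left\{\tfrac12\norm{\X+\mathbf{Y}-\M}_F^2:\ \norm{\X}_{\mathrm{nuc}}\le\tau,\ \norm{\mathbf{Y}}_1\le s\right\}.
\end{equation}
Garber, Kaplan and Sabach \cite{GKS}, following \cite{MZWG}, showed how to solve Problem \eqref{eq:convex} and its variants at improved rates using only low-rank singular value decompositions; see \cite{Garber26} for recent work on such methods. Their analysis assumes nothing about the pattern of the errors, and it guarantees convergence to the optimal value of the program. We ask how many arbitrarily placed errors a scalable method can withstand if it has to converge to $\L$ itself.
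\medskip

The published guarantees that we know of are of two kinds. If the support of $\S$ is \emph{random}, convex programming corrects a constant fraction of errors \cite{CLMW}. If the support is \emph{arbitrary}, convex programming \cite{CSPW,HKZ,CJSC} and non-convex methods \cite{NNSAJ,YPCC} require $\alpha=O(1/(\mu r))$, where $\mu\ge1$ is the incoherence of $\L$. Under incoherence alone this cannot be improved, since a block-diagonal matrix with $r$ constant blocks is erased by changing a fraction $1/r$ of each row and column.
\medskip

That example is far from typical. The usual model of a typical low-rank matrix has uniformly random singular subspaces \cite{CR}, and it includes the products of Gaussian factors used in the experiments of \cite{CLMW,GKS}. Even in this model, Problem \eqref{eq:convex} can fail at $\alpha=1/\sqrt r$ (see Section \ref{sec:context}). We determine the breakdown point of the model and attain it efficiently. Informally, the results are the following.
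\begin{enumerate}
\item For every $\alpha<1/4$, a deterministic polynomial-time algorithm converges linearly to $\L$, up to a root-mean-square error $O(\nu)$. It requires only that finitely many empirical moments of the two factors of $\L$ be close to Gaussian moments. Nothing depends on the condition number of $\L$.
\item For uniformly random subspaces the requirement holds once $\min\{m,n\}\ge(r\log mn)^{O(1)}$. A randomized version of the algorithm then runs in time $mn\cdot\mathrm{poly}(r)$, up to logarithmic factors.
\item If the fractions for rows and for columns differ, the algorithm works whenever one is below $1/4$ and the other is below $1/2$. For every other pair of positive fractions, $\L$ is not identifiable.
\end{enumerate}
Table \ref{table:results} compares these statements with earlier ones.

\begin{table}[t]\renewcommand{\arraystretch}{1.3}
\centering{\footnotesize
\begin{tabular}{|l|l|l|l|}\hline
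method & low-rank component & support of errors & fraction of errors\\\hline
convex \cite{CLMW} & incoherent & random & a small constant\\\hline
convex \cite{HKZ,CJSC} & incoherent & arbitrary & $O(1/(\mu r))$\\\hline
alternating projections \cite{NNSAJ} & incoherent & arbitrary & $O(1/(\mu r))$\\\hline
Algorithm \ref{alg:main} & random subspaces, $r\le n^{c(\alpha)}$ & arbitrary & every $\alpha<1/4$\\\hline
any method & random subspaces & arbitrary & fails at $\alpha=1/4$\\\hline
\end{tabular}}
\caption{Recovery guarantees for an $n\times n$ input. Our assumption on the low-rank component is stronger than incoherence, as it must be in order to pass $1/r$.}
\label{table:results}
\end{table}
\medskip

The difficulty lies in the constant. If $\alpha$ is very small, two candidate solutions differ on a set too small to carry the energy of their difference, and moment bounds show that they coincide. Certificates for this kind of spreading are studied in \cite{DHPT}. Near $1/4$, however, two candidates may differ on almost half of the entries, and half of the coordinates of a Gaussian vector carry most of its energy. We prove instead that the difference of two candidates is asymptotically Gaussian once we condition on latent variables of the row and of the column. A Gaussian with an atom is constant, and this turns uniqueness into a question of connectivity. The argument has to apply to every solution of a convex relaxation, whether or not it comes from a matrix.
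\medskip

Several ingredients come from earlier work. Sum-of-squares relaxations with variables that select the clean data are standard in robust statistics \cite{HL,KSS}, and the polynomial form of anti-concentration in Lemma \ref{lem:decomp} is from list-decodable regression \cite{KKK,RY}. Passing from a positive functional to an exchangeable array is in the spirit of the weak Positivstellensatz of Lov\'asz and Szegedy \cite{LS}. The use of tensor contractions to detect Gaussian behavior goes back to the fourth moment theorem \cite{NP} and to regularity lemmas for Gaussian polynomials \cite{Kane,DS}. Finally, the comparison of a row-wise linear matrix with a column-wise linear one is a real analogue of robust testability of tensor codes \cite{BS,DSW}.

\section{Preliminaries}

We write $\Av_i$ and $\Av_j$ for averages over row and column indices, and $\rms{\X}^2=\Av_{ij}X_{ij}^2$. The indices of a tensor are called its \emph{legs}, and $|T|$ is the Euclidean norm of all entries of $T$. The letter $z$ denotes a standard Gaussian vector in $\reals^r$.

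\subsection{Corruptions and designs}

\begin{definition}[corruption]
A matrix $\M$ is an $(\alpha_1,\alpha_2,\nu)$-corruption of $\L$ if the entries with $|M_{ij}-L_{ij}|>\nu$ make up at most a fraction $\alpha_1$ of each row and at most a fraction $\alpha_2$ of each column.
\end{definition}

\begin{definition}[design]
A matrix with rows $u_i\in\reals^r$ is a $d$-design if
\begin{equation}\label{eq:design}
\left|\Av_i u_i^{\otimes t}-\E z^{\otimes t}\right|^2\le(2r)^{-d},\qquad t=1,\dots,d.
\end{equation}
\end{definition}

\subsection{Tools from probability}\label{sec:tools}

Let $h_k(x;\sigma)$ be the monic Hermite polynomial of degree $k$ for the \emph{variance} $\sigma$. Let $H_k(v)$ be the symmetric tensor defined by $\act{f^{\otimes k},H_k(v)}=h_k(\act{f,v};|f|^2)$. It is a signed sum of $v^{\otimes k}$ and the tensors obtained by replacing some pairs of factors $v$ by the identity matrix. We write $T(H_k(v))$ for the contraction of $k$ designated legs of $T$ with $H_k(v)$. We use the following classical facts.
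\medskip

\noindent\emph{Wick's formula} \cite{Janson}. The expectation of $\prod_c\act{T_c,H_{k_c}(z)}$ is the sum of the full contractions of the tensors $T_c$ over all pairings of their legs in which no two legs of the same factor are paired. Also, a centered Gaussian pair $(Y,Z)$ with variances $\sigma,\tau$ and covariance $K$ satisfies
\begin{equation}\label{eq:mehler}
\E\,h_k(Y;\sigma)h_l(Z;\tau)=\mathbf 1_{k=l}\,k!\,K^k .
\end{equation}

\noindent\emph{Nussbaum's theorem} \cite[Chapter 14]{Schm}. Let $\ell$ be a linear functional on $\reals[x_1,\dots,x_p]$ which is nonnegative on squares, with $\ell(1)=1$ and $\ell(x_s^{2q})\le(Cq)^{2q}$ for all $s$ and all $q\ge1$. Then $\ell$ is integration against a unique probability measure, and this measure has an exponential moment. Moreover, polynomials are dense in $L^2$ of any finite measure with an exponential moment.
\medskip

\noindent\emph{The Aldous--Hoover theorem} \cite[Chapter 7]{Kall}. Let $(J_{ab})_{a,b\ge1}$ be an array with values in $\reals^{\mathbb N}$ whose law is invariant under separate permutations of rows and columns. Then it can be realized as $J_{ab}=\Phi(\omega,\xi_a,\eta_b,\zeta_{ab})$, where $\Phi$ is measurable and all the arguments are independent and uniform on $[0,1]$. We call $\omega,\xi_a,\eta_b$ the \emph{latent variables}.

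\section{Algorithm and Results}

The following assumption is in force except in Theorem \ref{thm:lower}. By transposition, the roles of $\alpha_1$ and $\alpha_2$ may be exchanged.

\begin{assumption}\label{ass}
The fractions $\alpha_1<1/4$ and $\alpha_2<1/2$ are fixed rational numbers, and $\nu>0$. The input $\M$ is an $(\alpha_1,\alpha_2,\nu)$-corruption of $\L=\U\boldsymbol\Sigma\V^\top$, where $\U\in\reals^{m\times r}$, $\V\in\reals^{n\times r}$, and $\boldsymbol\Sigma\in\reals^{r\times r}$ is arbitrary.
\end{assumption}

Suppose that we hold an estimate $\X$ with $\rms{\X-\L}\le\delta$. Divide $\M$, $\X$ and $\nu$ by $\delta$. In the variables $\U'\in\reals^{m\times r}$, $\mathbf C'\in\reals^{n\times r}$ and $\W'\in\reals^{m\times n}$, with $\L':=\U'\mathbf C'^\top$, consider the system
\begin{equation}\label{eq:system}
\begin{gathered}
W_{ij}'^2=W'_{ij},\qquad \Av_jW'_{ij}\ge1-\alpha_1,\qquad \Av_iW'_{ij}\ge1-\alpha_2,\\
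W'_{ij}(L'_{ij}-M_{ij})^2\le\nu^2,\qquad \rms{\L'-\X}^2\le1,\qquad \U'\text{ satisfies \eqref{eq:design}}.
\end{gathered}
\end{equation}
Write each constraint as $c\ge0$, counting an equality as two constraints. For the rescaled data put $\Lambda=mn(2+\norm{\M}_\infty+\norm{\X}_\infty)$, where $\norm{\cdot}_\infty$ is the largest absolute entry.

A \emph{pseudo-expectation of level $d$} is a linear functional $\pE$ on polynomials of degree at most $2d$ such that $\pE1=1$ and
\begin{equation}\label{eq:pseudo}
\pE\,[q^2c_1\cdots c_k]\ge-\Lambda^{-d}\norm{q}_{\mathrm{coef}}^2
\end{equation}
whenever $k\ge0$, the $c_s$ are constraints, and the product has degree at most $2d$. Here $\norm{q}_{\mathrm{coef}}$ is the Euclidean norm of the coefficients of $q$. For fixed $d$, finding $\pE$ is a semidefinite program of polynomial size. The tolerance in \eqref{eq:pseudo} accounts for finite precision.

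\begin{algorithm}[ht]
\caption{Sum-of-Squares Halving Method}\label{alg:main}
\begin{algorithmic}[1]
\STATE input: $\M$, $r$, $\alpha_1$, $\alpha_2$, $\nu$, and a level $d$.
\STATE $\X_1=\mathbf 0$, \ $\delta_1=d(\norm{\M}_\infty+\nu)$, \ $t=1$.
\WHILE{$\delta_t\ge d\nu$}
\STATE find a pseudo-expectation $\pE$ of level $d$ for \eqref{eq:system} with $(\X,\delta)=(\X_t,\delta_t)$,
\STATE $\X_{t+1}=\delta_t\,\pE\L'$, with entries rounded to multiples of $\delta_t/4$,
\STATE $\delta_{t+1}=\delta_t/2$, \ $t\leftarrow t+1$.
\ENDWHILE
\STATE return $\X_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Outline of the main results}

Let $\beta$ bound the bit length of the numbers in the input. After rounding $\M$ and increasing $\nu$ by a constant factor, one can take $\beta=O(\log(2+\norm{\M}_\infty/\nu))$. If there is no dense noise, then every $\nu>0$ is admissible, and $\nu$ plays the role of the target accuracy.

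\begin{theorem}\label{thm:main}
There are constants $d$ and $C$, depending only on $\alpha_1,\alpha_2$, such that the following holds. If $\U$ and $\V$ are $d$-designs, then for every corruption $\M$ the iterates of Algorithm \ref{alg:main} satisfy
\[
\rms{\X_t-\L}\le2^{1-t}\delta_1 .
\]
The algorithm returns $\X$ with $\rms{\X-\L}\le d\nu$ in time $O((mn\beta)^C)$.
\end{theorem}

\begin{theorem}\label{thm:random}
There is a constant $C$, depending only on $\alpha_1,\alpha_2$, such that the following holds. Let the column space and the row space of $\L$ each be a uniformly distributed subspace of dimension $r$, and let $\min\{m,n\}\ge C(r\log(2mn))^C$. Let $\M$ be a corruption that depends on $\L$ in any way. Then a randomized algorithm returns $\X$ with $\rms{\X-\L}\le C\nu$, with probability at least $1-1/(mn)$, in time
\[
O\left(mn\,(r\beta\log(2mn))^C\right).
\]
\end{theorem}

The last statement is elementary. It shows that the range of fractions in Assumption \ref{ass} is the largest possible.

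\begin{theorem}\label{thm:lower}
Let $m,n$ be multiples of $4$ and let $\L=\U\V^\top$ have independent standard Gaussian factors. Suppose that $\alpha_1,\alpha_2\ge1/4$, or that $\alpha_1\ge1/n$ and $\alpha_2\ge1/2$. Then there is a matrix $\widetilde\L$, distributed as $\L$ and almost surely different from it, and a single matrix $\M$ which is an $(\alpha_1,\alpha_2,0)$-corruption of both.
\end{theorem}

\subsection{The results in the context of Robust PCA}\label{sec:context}

\subsubsection{The convex program breaks down at $1/\sqrt r$}
Let $\S$ be constant on a block of size $\alpha m\times\alpha n$ and zero elsewhere, scaled so that $\norm{\S}_{\mathrm{nuc}}=\norm{\L}_{\mathrm{nuc}}$. Then $\norm{\S}_1=\alpha\sqrt{mn}\norm{\L}_{\mathrm{nuc}}$, while $\norm{\L}_1\le\sqrt{mn}\norm{\L}_F$. If $\L$ has $r$ equal nonzero singular values and $\alpha\ge1/\sqrt r$, it follows that $\norm{\L}_1\le\norm{\S}_1$. Hence, for $\M=\L+\S$ and the exact parameters $\tau=\norm{\L}_{\mathrm{nuc}}$ and $s=\norm{\S}_1$, the exchanged pair $(\X,\mathbf Y)=(\S,\L)$ is optimal in Problem \eqref{eq:convex}. Theorem \ref{thm:random} therefore cannot follow from a convergence guarantee for that program.

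\subsubsection{Dense noise and low-rank output}
Unbounded noise is covered by counting its large entries as errors. For Gaussian noise, $\nu$ can be a constant multiple of the standard deviation. If an output of rank $r$ is wanted, one rank-$r$ SVD of $\X$ provides it and at most doubles the error.

\subsubsection{Limitations}
The proof gives no explicit bound on $d$. The algorithm is thus a statement about complexity, and we report no experiments. We also do not know the largest admissible rank. Finding one vector of constant sparsity planted in a random subspace is conjectured to be hard when $r\gg\sqrt m$ \cite{MW}, so we do not expect the exponent to exceed $1/2$.

\section{Rate of Convergence Analysis}

Theorems \ref{thm:main} and \ref{thm:random} rest on the following contraction property.

\begin{proposition}\label{prop:main}
There is an integer $d\ge2$, depending only on $\alpha_1,\alpha_2$, with the following property. Suppose that $\V$ is a $d$-design, $\delta\ge d\nu$ and $\rms{\X-\L}\le\delta$. Then every pseudo-expectation of level $d$ for \eqref{eq:system} satisfies $\Vert\delta\,\pE\L'-\L\Vert_{\mathrm{rms}}\le\delta/4$.
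\end{proposition}

The proof is by contradiction and occupies Sections \ref{sec:conv}--\ref{sec:array}. We write the error as the difference of a row-wise linear matrix and a column-wise linear matrix which agree on more than half of each row. We then compute the mixed Hermite moments of these two matrices. Finally, we sample rows and columns to obtain a true random array, and show that the error vanishes there.

\subsection{A sequence of counterexamples}\label{sec:conv}

Assume that the proposition fails for every $d$, and fix a counterexample for each $d$, scaled so that $\delta=1$. From now on every object, including $m,n,r$, is a sequence indexed by $d$. Limits and the notation $o(\cdot)$ refer to a fixed nonprincipal ultrafilter, and a statement need only hold on a set in this ultrafilter. Constants do not depend on $d$.

A \emph{polynomial} is a sequence of polynomials in $\U',\mathbf C',\W'$ of degree $o(d)$ with coefficients at most $\Lambda^{o(d)}$. Vectors, matrices and tensors have at most $\Lambda^{o(d)}$ entries, each a polynomial, with bounds uniform over the entries. We write $p\succeq0$ if $p=\sum_aq_a^2c_a$, where each $c_a$ is a product of constraints, each term has degree $o(d)$, and $\sum_a\norm{q_a}_{\mathrm{coef}}^2\le\Lambda^{o(d)}$. For a symmetric matrix, $Q\succeq0$ means $y^\top Qy\succeq0$ for all vectors $y$. Put
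\[
\lE p=\lim\pE p .
\]
By \eqref{eq:pseudo}, $p\succeq0$ implies $\lE p\ge0$. In particular $\lE$ satisfies the Cauchy--Schwarz inequality. We use four elementary facts.

\begin{itemize}
\item[(F1)] The relation $\succeq0$ is preserved by sums, averages and products. By Lagrange's identity, any contraction of legs of $S$ with legs of $T$ has squared norm $\preceq|S|^2|T|^2$. Also $|\Av T_a|^2\preceq\Av|T_a|^2$, and $(\Av s_a)^q\preceq\Av s_a^q$ when $s_a\succeq0$.
\item[(F2)] If $G$ is a real homogeneous polynomial that is nonnegative on $\reals_+^2$, and $s,s'\succeq0$, then $G(s,s')\succeq0$. Indeed, $G(x,1)=\varsigma_0(x)+x\varsigma_1(x)$ with sums of squares $\varsigma_0,\varsigma_1$. This covers Young's inequality $qs^{q-1}s'\preceq(q-1)s^q+s'^q$.
\item[(F3)] If $Q=AA^\top$ and $|A|^2\preceq C$, then $h(Q)\succeq0$ for every real polynomial $h\ge0$ on $[0,C]$. Indeed, $0\preceq Q\preceq C\,\Id$, and $h=\varsigma_0+x\varsigma_1+(C-x)\varsigma_2$ with sums of squares $\varsigma_s$.
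\item[(F4)] Let $T^{(1)},T^{(2)},\dots$ be Cauchy for the seminorm $(\lE|T|^2)^{1/2}$. If $N_d\to\infty$ slowly enough, then $T^{(N_d)}$ is a tensor and is the limit of the sequence. It inherits any given inequalities $\preceq$ satisfied by the $T^{(N)}$.
\end{itemize}
For (F4), let $N_d$ be the largest $N\le d$ with two properties: the first $N$ tensors and their certificates have degree at most $d/N$ and coefficient size at most $\Lambda^{d/N}$, and $\pE|T^{(a)}-T^{(b)}|^2$ is within $1/N$ of its limit for $a,b\le N$.
\medskip

A tensor is \emph{bounded} if $|T|^2\preceq C$ for some constant $C$. We also consider families $(T_a)$ with a random index $a$. The index consists of finitely many row indices, column indices, coin tosses and standard Gaussian vectors, and the dependence on the Gaussian vectors is polynomial of fixed degree. We write $\Av$ for the average over all indices. A family is \emph{tame} if $\Av|T_a|^{2q}\preceq C_q$ for every fixed $q$. It is \emph{negligible} if it is tame and $\lE\Av|T_a|^2=0$.

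By (F1), sums, products, contractions and partial averages of tame families are tame. The product or contraction of a negligible family with a tame family is negligible, because $2|S|^2|T|^2\preceq\lambda|S|^2+\lambda^{-1}|S|^2|T|^4$ for all $\lambda>0$.

Below, $u_i$ denotes row $i$ of the \emph{variable} $\U'$, and $v_j$ denotes row $j$ of the \emph{true} factor $\V$.

\begin{lemma}\label{lem:gauss}
Fix $t$. The following statements hold for $(u_i)$, and likewise for $(v_j)$, when $T$ and $P$ do not depend on $i$.
\begin{itemize}
\item[(i)] The averages $\Av_i|T(u_i^{\otimes t})|^2$ and $\Av_i|T(H_t(u_i))|^2$ differ from the corresponding Gaussian expectations by at most $o(1)|T|^2$, in the sense of $\preceq$. In particular, $\Av_i|T(H_t(u_i))|^2\preceq(t!+1)|T|^2$.
\item[(ii)] Let $P(z)$ have fixed degree, and suppose that its coefficient vector is tame after division by a fixed power of $2r$. Then $\Av_iP(u_i)-\E P(z)$ is negligible. In particular, if $T$ is tame then so is $T(H_t(u_i))$.
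\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:design}, the moment errors tend to zero even after multiplication by a fixed power of $2r$. With (F1) this gives the first claim of (ii). For the second, take $P=|T(H_t(z))|^{2q}$. By Wick's formula $\E P$ is a sum of a fixed number of contractions of copies of $T$, so it is tame.

In (i) the difference is a sum of terms $y^\top Gy$ over slices $y$ of $T$, where $|G|^2\preceq\varepsilon^2$ and $\varepsilon=o(1)$. Now use $\pm2y^\top Gy\preceq\varepsilon|y|^2+|Gy|^2/\varepsilon\preceq2\varepsilon|y|^2$.
\end{proof}

\subsection{Decomposing the error}

Let $\Delta=\L'-\L$, so that $\Av\Delta_{ij}^2\preceq4$. Since we have a counterexample, there is a real matrix $G$ with $\rms{G}=1$ and $\pE\Av G_{ij}\Delta_{ij}>1/4$. Expanding $\lE\Av(\Delta_{ij}-G_{ij}/4)^2\ge0$ gives
\begin{equation}\label{eq:contra}
\lE\Av\Delta_{ij}^2\ge1/16 .
\end{equation}
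Let $W_{ij}=W'_{ij}$ if $|M_{ij}-L_{ij}|\le\nu$, and $W_{ij}=0$ otherwise. Since $\nu\le1/d$, the constraints imply
\begin{equation}\label{eq:W}
0\preceq W_{ij}\preceq1,\quad\Av_jW_{ij}\succeq1-2\alpha_1,\quad\Av_iW_{ij}\succeq1-2\alpha_2,\quad W_{ij}\Delta_{ij}^2\preceq4/d^2 .
\end{equation}

\begin{lemma}\label{lem:decomp}
There are tame families $f_i,g_j$ of $r$-dimensional vectors such that
\[
\Delta_{ij}=Y_{ij}-Z_{ij},\qquad Y_{ij}=\act{f_i,v_j},\qquad Z_{ij}=\act{u_i,g_j},
\]
and such that $\lE\Av|f_i|^{2q}$ and $\lE\Av|g_j|^{2q}$ are at most $(Cq)^q$ for all $q\ge1$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto the range of $\V$. Put $Y=\Delta P$ and $Z=\Delta P-\Delta$. Since $\L P=\L$, we have $Z=-\U'\mathbf C'^\top(\Id-P)$. So both matrices have the required form. As $|Y|^2+|Z|^2=|\Delta|^2$, Lemma \ref{lem:gauss}(i) gives $\Av|f_i|^2\preceq8$ and $\Av|g_j|^2\preceq8$.

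Let $\gamma=1-2\max\{\alpha_1,\alpha_2\}>0$. There is an even polynomial $p$, of some degree $t$, with $p(0)=1$ and Gaussian mean square at most $\gamma/8$. Indeed, the least possible mean square is the reciprocal of $\sum_{k\le t}h_k(0;1)^2/k!=\sum_{2k\le t}\binom{2k}{k}4^{-k}$, and this sum diverges as $t\to\infty$. Choose $C$ such that $p(x)^2+Cx^2\ge1/2$ on $\reals$.

Put $s_i=|f_i|^2$ and $p_{ij}=s_i^{t/2}p(Y_{ij}/\sqrt{s_i})$, which is a polynomial. By (F2),
\[
\tfrac12s_i^t\preceq p_{ij}^2+Cs_i^{t-1}Y_{ij}^2 .
\]
Multiply by $W_{ij}$ and average over $j$. Lemma \ref{lem:gauss}(i) gives $\Av_jp_{ij}^2\preceq(\gamma/4)s_i^t$, and \eqref{eq:W} gives $W_{ij}Y_{ij}^2\preceq2Z_{ij}^2+2$. With $Q=\Av_jg_jg_j^\top$ we obtain
\[
s_i^t\preceq s_i^{t-1}s_i',\qquad s_i':=C'(1+u_i^\top Qu_i).
\]
For $q\ge t$, multiply by $s_i^{q-t}$ and apply Young's inequality to get $s_i^q\preceq s_i'^q$. The expectation $\E(z^\top Qz)^q$ is a sum of $(2q-1)!!$ products of traces of powers of $Q$, and $0\preceq\tr Q^k\preceq8^k$ by (F3). Lemma \ref{lem:gauss}(ii) now gives the claims for $f_i$. The argument for $g_j$ is symmetric.
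\end{proof}

\subsection{Splitting tensors}

Fix a finite set of legs and their dimensions. Let $\mH$ be the Hilbert space obtained by completing the bounded tensors in the semi-inner product $(S,T)=\lE\act{S,T}$. For a set $I$ of legs, $T_I$ denotes $T$ written as a matrix whose rows are indexed by the legs in $I$.

We say that $T$ \emph{splits along} $I$ if $T=\Av_a p_a\otimes q_a$, where $p_a$ and $q_a$ are tame families on the legs in $I$ and outside $I$, respectively. These tensors form a linear space. Let $\Pi_I$ be the orthogonal projection onto its closure in $\mH$. A product of two tame matrices splits between its rows and its columns, since
\begin{equation}\label{eq:product}
AB=\E_w\,(Aw)\otimes(B^\top w)
\end{equation}
for a standard Gaussian vector $w$, and both factors are tame by Wick's formula.

\begin{lemma}\label{lem:split}
Let $|T|^2\preceq C$, let $Q=T_IT_I^\top$, and let $R_N=(\Id-Q/C)^N$ act on the legs in $I$.
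\begin{itemize}
\item[(i)] $R_NT\to T-\Pi_IT$ in $\mH$. Both $\Pi_IT$ and $T-\Pi_IT$ are represented by bounded tensors.
\item[(ii)] $\Pi_IT=0$ if and only if $\lE|Q|^2=0$. In this case we call $T$ \emph{null along} $I$.
\item[(iii)] $\mH$ is an orthogonal sum of subspaces $\mH_\pi$ indexed by the partitions $\pi$ of the legs. On $\mH_\pi$, the projection $\Pi_I$ is the identity if $I$ is a union of blocks of $\pi$, and is zero otherwise. The components $T_\pi$ of a bounded tensor are bounded.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By (F3), $(R_N-R_{N'})^2\preceq R_N^2-R_{N'}^2$ for $N\le N'$, so $R_NT$ is Cauchy. The tensor $T-R_NT$ is a combination of the tensors $Q^kT$ with $k\ge1$, so it splits by \eqref{eq:product}. Again by (F3),
\begin{equation}\label{eq:small}
R_NQR_N\preceq(C/N)\,\Id .
\end{equation}
Hence $\act{R_NT,p\otimes q}^2\preceq(C/N)|p|^2|q|^2$, and the limit of $R_NT$ is orthogonal to every tensor that splits. The last claim follows from (F4), since $R_N$ and $\Id-R_N$ are contractions.

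(ii) If $\Pi_IT=0$, then $\lE|Q|^2=(T,QT)=0$. The converse follows from $\act{T,p\otimes q}^2\preceq|q|^2\,p^\top Qp$.

(iii) Let $T=\Av p\otimes q$ split along $I$, and let $J$ be another set of legs. Then $T_J$ is an average of Kronecker products $p_{I\cap J}\otimes q_{J\setminus I}$. For $k\ge1$, the matrix $(T_JT_J^\top)^kT_J$ is therefore an average of Kronecker products too. Its first factor is a product of $2k+1$ independent copies of $p_{I\cap J}$, alternately transposed. So this tensor splits along $I$ and, by \eqref{eq:product}, along $I\cap J$.

By (i), $\Pi_J$ thus maps the range of $\Pi_I$ into itself and into the range of $\Pi_{I\cap J}$. It follows that all these projections commute and that $\Pi_I\Pi_J\le\Pi_{I\cap J}$. Moreover, $\Pi_I$ is unchanged when $I$ is replaced by its complement, and $\Pi_\emptyset$ is the identity. On each nonzero joint eigenspace, the sets $I$ for which $\Pi_I$ is the identity form an algebra of sets. Let $\pi$ be its partition into atoms. Boundedness of $T_\pi$ follows by repeated use of (i).
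\end{proof}

We first use the lemma to remove the dominant directions of $f_i$ and $g_j$. Apply part (i) to the $r\times m$ matrix with columns $f_i/\sqrt m$, and put $f_i^\circ=R_{N_d}f_i$ with $N_d$ as in (F4). Define $g_j^\circ$ in the same way. By (F3) and \eqref{eq:small},
\begin{equation}\label{eq:circ}
\sigma_i:=|f_i^\circ|^2\preceq|f_i|^2,\quad\tau_j:=|g_j^\circ|^2\preceq|g_j|^2,\quad
\Av f_i^\circ f_i^{\circ\top}\preceq o(1)\Id,\quad\Av g_j^\circ g_j^{\circ\top}\preceq o(1)\Id .
\end{equation}
Let $Y_{ij}^\circ=\act{f_i^\circ,v_j}$ and $Z_{ij}^\circ=\act{u_i,g_j^\circ}$, and put $\bar Y=Y-Y^\circ$ and $\bar Z=Z-Z^\circ$.

Call an $m\times n$ matrix $\Theta$ \emph{structured} if $\Theta/\sqrt{mn}$ is a limit in $\mH$ of matrices that split between rows and columns. By Lemma \ref{lem:gauss}(i), multiplication by $\V/\sqrt n$ or by $\U'/\sqrt m$ at most doubles squared norms. Hence $\bar Y$ and $\bar Z$ are structured, by Lemma \ref{lem:split}(i).

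\subsection{A central limit theorem}

Our aim is to show that $Y^\circ$ and $Z^\circ$ satisfy \eqref{eq:mehler} when tested against matrices that split. Fix $k,l\ge0$ and tame families of vectors $\varphi_i,\psi_j$ of equal dimension. Define
\[
\mA=\Av_i\ \varphi_i\otimes(f_i^\circ)^{\otimes k}\otimes H_l(u_i),\qquad
\mB=\Av_j\ \psi_j\otimes H_k(v_j)\otimes(g_j^\circ)^{\otimes l}.
\]
These tensors have one \emph{test leg}, followed by $k$ \emph{$v$-legs} and $l$ \emph{$u$-legs}. They satisfy
\begin{equation}\label{eq:AB}
\act{\mA,\mB}=\Av_{ij}\act{\varphi_i,\psi_j}\,h_k(Y^\circ_{ij};\sigma_i)\,h_l(Z^\circ_{ij};\tau_j).
\end{equation}
They are bounded. Indeed, Lemma \ref{lem:gauss}(i) gives
\[
|\mA|^2=\Av_i\act{\mA(H_l(u_i)),\varphi_i\otimes(f_i^\circ)^{\otimes k}}\preceq\tfrac12|\mA|^2+\tfrac12(l!+1)\Av_i|\varphi_i|^2\sigma_i^k ,
\]
and the same argument applies to $\mB$.

\begin{lemma}\label{lem:pairs}
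If $k\ne l$, then $(\mA,\mB)=0$. If $k=l$, then $(\mA,\mB)=k!\,(\mA_{\pi_0},\mB_{\pi_0})$, where $\pi_0$ pairs the $s$th $v$-leg with the $s$th $u$-leg for each $s$ and leaves the test leg alone.
\end{lemma}
\begin{proof}
We first claim that $\mA_\pi=0$ if a block of $\pi$ contains two legs $s,s'$, neither of which is a $u$-leg. Let $T=\mA_\pi$. It is bounded, and it is null along every set that contains $s$ but not $s'$. Let $B(u)$ be $T(H_l(u))$, written as a matrix with rows indexed by the leg $s$. The tensor $\varphi_i\otimes(f_i^\circ)^{\otimes k}$ is a product over its legs. So there are tame vectors $p_i,q_i$ with
\[
(T,T)=(T,\mA)=\lE\Av_i\,p_i^\top B(u_i)q_i .
\]
Since $(p^\top Bq)^2\preceq|p|^2\,q^\top B^\top Bq$, it suffices to show that $B(u_i)^\top B(u_i)$ is negligible. By Lemma \ref{lem:gauss}(ii) we may replace $u_i$ by $z$.

Wick's formula expands $\E|B(z)^\top B(z)|^2$ into a fixed number of contractions of four copies of $T$. In each of them the first two copies are joined by the leg $s$ and by some $u$-legs, and by nothing else. Contract these two copies first. The result is $T_I^\top T_{I'}$, with a suitable ordering of the legs, where $I$ and $I'$ contain $s$ but not $s'$. Its squared norm is $\act{T_IT_I^\top,T_{I'}T_{I'}^\top}$, so it is negligible by Lemma \ref{lem:split}(ii). Thus the whole contraction is negligible, which proves the claim.

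Next, $\mA$ is null along each single $v$-leg. Indeed, if $p_a$ is a tame vector on that leg, then $\act{f_i^\circ,p_a}$ is negligible by \eqref{eq:circ}, and $\act{\mA,\Av p_a\otimes q_a}$ is the average of its product with a tame family. Therefore $\mA_\pi=0$ if some $v$-leg is a block of $\pi$.

Both statements hold for $\mB$ with the $u$-legs and the $v$-legs exchanged. Consider a partition for which $\mA_\pi$ and $\mB_\pi$ are both nonzero. The test leg must be a block by itself, and every other block must consist of one $v$-leg and one $u$-leg. This requires $k=l$, and then there are $k!$ such partitions. They contribute equally, because $\mA$ and $\mB$ are symmetric in the $u$-legs.
\end{proof}

It remains to identify the term of $\pi_0$ with a $k$th power. Put
\[
x_i=f_i^\circ\otimes u_i,\qquad y_j=v_j\otimes g_j^\circ,\qquad\text{so that}\qquad\act{x_i,y_j}=Y^\circ_{ij}Z^\circ_{ij}.
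\]
These vectors have length of order $\sqrt r$ and need not be tame. The covariance will be the inner product of suitable tame parts of them.

Let $\mN$ be the class of bounded matrices whose rows are indexed by a $v$-leg and a $u$-leg, and which are null along each of these two legs. It is closed under linear combinations, concatenation of columns, and right multiplication by bounded matrices. Hence the matrices $AB^\top$ with $A,B\in\mN$ form an algebra that is closed under transposition.

An $r^2\times r^2$ matrix $R$ is a \emph{filter} if $R^\top R\preceq\Id$ and $\Id-R$ belongs to this algebra. Products of filters are filters. To a filter we associate
\[
F=\Id-R^\top R,\qquad K_{ij}=x_i^\top Fy_j,\qquad a_i=x_i^\top Fx_i,\qquad b_j=y_j^\top Fy_j .
\]
Then $F=AB^\top$ for some $A,B\in\mN$, and $0\preceq F\preceq\Id$. Moreover $F^2\preceq F$, because $F-F^2=F(\Id-F)F+(\Id-F)F(\Id-F)$.

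\begin{lemma}\label{lem:filter}
For every filter the following hold.
\begin{itemize}
\item[(i)] The families $K_{ij},a_i,b_j$ are tame and $K$ is structured. Up to negligible terms, $a_i^2\preceq\sigma_ia_i$ and $b_j^2\preceq\tau_jb_j$. Under $\lE\Av$, the moments of order $2q$ of $K_{ij},a_i,b_j$ are at most $(Cq)^{2q}$, with $C$ independent of the filter.
\item[(ii)] Let $k=l\ge1$ and let $F^{\otimes k}$ act on the pairs of $\pi_0$. Then
\[
(F^{\otimes k}\mA_{\pi_0},\mB_{\pi_0})=\lE\Av\act{\varphi_i,\psi_j}K_{ij}^k .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) By Lemma \ref{lem:gauss}(ii), the images of $x_i$ and $y_j$ under $A^\top$ and $B^\top$ are tame. This gives the first claim.

Let $c_i=B^\top x_i$, and let $A(u)$ be the contraction of the $u$-leg of $A$ with $u$. Then $a_i=\act{f_i^\circ,A(u_i)c_i}$, so $a_i^2\preceq\sigma_i|A(u_i)c_i|^2$. We have
\[
A(u)^\top A(u)=A^\top A+\widehat A(H_2(u)),
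\]
where $\widehat A$ is the contraction of two copies of $A$ along the $v$-leg. Since $A$ is null along that leg, $\widehat A$ is negligible, and so is $\widehat A(H_2(u_i))$ by Lemma \ref{lem:gauss}. Up to negligible terms we get
\[
|A(u_i)c_i|^2=|Ac_i|^2=|Fx_i|^2\preceq a_i .
\]
This proves the inequality for $a_i$. For $b_j$, use that $A$ is null along the $u$-leg.

Multiplying by $a_i^{q-2}$ and applying Young's inequality gives $\lE\Av a_i^q\le\lE\Av\sigma_i^q$ for $q\ge2$, and likewise for $b_j$. Also $\pm2K_{ij}\preceq a_i+b_j$, whence $4K_{ij}^2\preceq(a_i+b_j)^2$. The moment bounds follow from Lemma \ref{lem:decomp} and \eqref{eq:circ}.

(ii) For bounded $T$, the tensor $F^{\otimes k}T$ splits along each pair of $\pi_0$ and is null along each leg of each pair. Hence it lies in $\mH_{\pi_0}$. Since $F^{\otimes k}$ is self-adjoint, the left-hand side equals
\[
(\mA,F^{\otimes k}\mB)=\lE\act{(A^\top)^{\otimes k}\mA,\,(B^\top)^{\otimes k}\mB}.
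\]
Expand $H_k(u_i)$ in $(A^\top)^{\otimes k}\mA$. The leading term is $\Av_i\varphi_i\otimes(A^\top x_i)^{\otimes k}$. Every other term is an average of products of tame factors, one of which is $N_i^\top N_i$, where $N_i$ is the contraction of the $v$-leg of $A$ with $f_i^\circ$. This factor is negligible by \eqref{eq:circ}. In the same way, $(B^\top)^{\otimes k}\mB$ equals $\Av_j\psi_j\otimes(B^\top y_j)^{\otimes k}$ up to negligible terms. Finally, $\act{A^\top x_i,B^\top y_j}=K_{ij}$.
\end{proof}

The next lemma provides filters that serve all tests at once.

\begin{lemma}\label{lem:clt}
There is a sequence of filters whose matrices $K^{(t)}$ form a Cauchy sequence for the seminorm $(\lE\Av(\cdot)^2)^{1/2}$ and have the following property. For all $k,l\ge0$, the matrix
\[
\Theta^{(t)}_{ij}=h_k(Y^\circ_{ij};\sigma_i)\,h_l(Z^\circ_{ij};\tau_j)-\mathbf 1_{k=l}\,k!\,(K^{(t)}_{ij})^k
\]
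satisfies, for all tame $\varphi_i,\psi_j$,
\begin{equation}\label{eq:clt}
\left|\lE\Av\act{\varphi_i,\psi_j}\Theta^{(t)}_{ij}\right|\le C_k\,t^{-1/4}\left(\lE\Av|\varphi_i|^4|\psi_j|^4\right)^{1/4}.
\end{equation}
\end{lemma}
\begin{proof}
Define the \emph{energy} of a filter as $\lE\Av(a_i+b_j)$. Energies are uniformly bounded by Lemma \ref{lem:filter}(i). A \emph{refinement} of $R$ is a filter $R'=R''R$, where $R''$ is a filter. It satisfies $F'-F=R^\top F''R\succeq0$. Start from $R^{(0)}=\Id$, and let $R^{(t)}$ be a refinement of $R^{(t-1)}$ whose energy is within $1/t$ of the supremum over all such refinements.

Let $R'$ be any refinement of $R^{(t)}$. It also refines $R^{(t-1)}$. So the increment $e_{ij}=a_i'+b_j'-a_i^{(t)}-b_j^{(t)}$ satisfies $e_{ij}\succeq0$, $\lE\Av e_{ij}\le1/t$ and $\lE\Av e_{ij}^3\le C$. Since $\pm2(K'_{ij}-K^{(t)}_{ij})\preceq e_{ij}$, the Cauchy--Schwarz inequality gives
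\begin{equation}\label{eq:stable}
\lE\Av(K'_{ij}-K^{(t)}_{ij})^2\le\lE\Av e_{ij}^2\le Ct^{-1/2}.
\end{equation}
In particular $K^{(t)}$ is Cauchy.

If $k\ne l$, then \eqref{eq:clt} follows from \eqref{eq:AB} and Lemma \ref{lem:pairs}. The case $k=l=0$ is trivial. Let $k=l\ge1$. Apply $R^{(t)}$ to the first pair of legs of $\mA_{\pi_0}$, and write the result as a matrix $T$ with rows indexed by that pair. Both $\mA_{\pi_0}$ and $(\Id-R^{(t)})\mA_{\pi_0}$ belong to $\mN$ and are fixed by the projection $\Pi$ of this pair. The same therefore holds for $T$.

Let $R_N$ be built from $Q=TT^\top$ as in Lemma \ref{lem:split}. It is a filter, because $\Id-R_N$ is a combination of positive powers of $TT^\top$. By Lemma \ref{lem:split}(i), $R_NT\to0$. For $R'=R_NR^{(t)}$ acting on the first pair, we conclude that
\[
\lE|(\Id-F')\mA_{\pi_0}|^2\le\lE|R'\mA_{\pi_0}|^2\to0\qquad\text{as }N\to\infty .
\]
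The tensor $\mA_{\pi_0}$ is symmetric in the $k$ pairs, and $F'$ is a contraction. Hence $F'^{\otimes k}\mA_{\pi_0}\to\mA_{\pi_0}$. Lemmas \ref{lem:pairs} and \ref{lem:filter}(ii) now give
\[
(\mA,\mB)=k!\lim_{N\to\infty}\lE\Av\act{\varphi_i,\psi_j}(K'_{ij})^k .
\]
To replace $K'$ by $K^{(t)}$, factor $K'-K^{(t)}$ out of the difference of the $k$th powers. Then apply the Cauchy--Schwarz inequality twice, using \eqref{eq:stable} and the uniform moment bounds. This yields \eqref{eq:clt}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:array}

\paragraph{Step 1: a limiting array.}
To each position $(i,j)$ attach the countable list
\[
W_{ij},\ \ \Av_{j'}W_{ij'},\ \ \Av_{i'}W_{i'j},\ \ \bar Y_{ij},\ \bar Z_{ij},\ Y^\circ_{ij},\ Z^\circ_{ij},\ \sigma_i,\ \tau_j,\ \ \big(K^{(t)}_{ij},a^{(t)}_i,b^{(t)}_j\big)_{t\ge1}.
\]
Sample rows $i_1,i_2,\dots$ and columns $j_1,j_2,\dots$ independently and uniformly. For a real polynomial $P$ in the coordinates attached to the positions $(i_a,j_b)$, let $\ell(P)=\lE\Av P$. This functional is nonnegative on squares. By Lemmas \ref{lem:gauss}(i), \ref{lem:decomp} and \ref{lem:filter}(i), each coordinate has moment of order $2q$ at most $(Cq)^{2q}$.

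Nussbaum's theorem and Kolmogorov's extension theorem give a random array with these moments. By uniqueness its law is invariant under permutations of rows and of columns, so it has an Aldous--Hoover representation. We keep the same letters for its coordinates, and write $\E$ for its expectation.

Inequalities pass to the array. Suppose that $P\succeq0$ up to a negligible term, for all choices of the indices. Then $\E[q^2P]\ge0$ for every polynomial $q$ in the same coordinates. Polynomials are dense in $L^2((1+|P|)\,d\Prob)$, so $P\ge0$ almost surely. By \eqref{eq:W} and Lemma \ref{lem:filter}(i), almost surely
\[
0\le W\le1,\qquad W\Delta=0,\qquad 0\le a^{(t)}\le\sigma,\qquad0\le b^{(t)}\le\tau .
\]
A coordinate that is constant along each row is a function of $(\omega,\xi)$, and similarly for columns. If $w$ is the coordinate coming from $\Av_{j'}W_{ij'}$, then $\E(W_{11}-w_1)(W_{12}-w_1)=0$. Hence $w=\E[W\mid\omega,\xi]$, and we conclude that
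\begin{equation}\label{eq:degrees}
\E[W\mid\omega,\xi]\ge1-2\alpha_1>\tfrac12,\qquad\E[W\mid\omega,\eta]\ge1-2\alpha_2>0 .
\end{equation}

\paragraph{Step 2: structured matrices are functions of the latent variables.}
Let $\Theta$ be one of $\bar Y,\bar Z,K^{(t)}$, and let $Q=\Theta\Theta^\top/(mn)$. Let $s_1,s_2,\dots$ be the singular values, depending on $\omega$, of the integral operator with kernel $\E[\Theta\mid\omega,\xi,\eta]$. For $k\ge2$, $\lE\tr Q^k$ is the expectation of a product over a cycle of $2k$ distinct positions of the array. Thus it equals $\E\sum_cs_c^{2k}$. For $k=1$ there is the additional term $\E\operatorname{Var}(\Theta\mid\omega,\xi,\eta)$. Therefore
\[
\lE\tr Q(\Id-Q/C)^{2N}=\E\operatorname{Var}(\Theta\mid\omega,\xi,\eta)+\E\sum_cs_c^2(1-s_c^2/C)^{2N}.
\]
Since $\Theta$ is structured, the left-hand side tends to zero by Lemma \ref{lem:split}(i). So the conditional variance vanishes.

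\paragraph{Step 3: the error is conditionally Gaussian.}
By Lemma \ref{lem:clt} and the uniform moment bounds, $K^{(t)}$ converges in every $L^p$, $p<\infty$, to a function $K$ of the latent variables. Apply \eqref{eq:clt} with
\[
\varphi_i=n^{-1/2}\big(\Theta^{(t)}_{ij'}\big)_{j'},\qquad\psi_j=n^{-1/2}\big(\Av_{i'}\Theta^{(t)}_{i'j'}\Theta^{(t)}_{i'j}\big)_{j'} .
\]
These families are tame, and their moments under $\lE\Av$ are bounded uniformly in $t$. Letting $t\to\infty$ gives $\E[\Theta_{11}\Theta_{12}\Theta_{21}\Theta_{22}]=0$ for $\Theta=\lim_t\Theta^{(t)}$. This expectation is the mean of the sum of the fourth powers of the singular values of the kernel $\E[\Theta\mid\omega,\xi,\eta]$. So the kernel vanishes, that is,
\[
\E\big[h_k(Y^\circ;\sigma)h_l(Z^\circ;\tau)\mid\omega,\xi,\eta\big]=\mathbf 1_{k=l}\,k!\,K^k\qquad\text{for all }k,l\ge0 .
\]
The cases $k+l=2$ show that $K^2\le\sigma\tau$. A Gaussian law is determined by its moments. By \eqref{eq:mehler}, the pair $(Y^\circ,Z^\circ)$ is thus conditionally Gaussian with mean zero, variances $\sigma,\tau$ and covariance $K$. Given the latent variables, $\Delta$ is therefore Gaussian with
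\[
\text{mean }\ \bar Y-\bar Z\qquad\text{and variance }\ D:=\sigma+\tau-2K .
\]
Fix $\omega$ outside a null set, and let $\Gamma=\{(\xi,\eta):\bar Y=\bar Z,\ D=0\}$. Outside $\Gamma$ we have $\Delta\ne0$ almost surely, and hence $W=0$. By \eqref{eq:degrees}, almost all sections $\Gamma_\xi=\{\eta:(\xi,\eta)\in\Gamma\}$ and $\Gamma^\eta=\{\xi:(\xi,\eta)\in\Gamma\}$ satisfy
\begin{equation}\label{eq:sections}
\Prob(\Gamma_\xi)\ge1-2\alpha_1>\tfrac12,\qquad\Prob(\Gamma^\eta)>0 .
\end{equation}

\paragraph{Step 4: the variance vanishes.}
For each filter,
\[
\sigma_i+\tau_j-2K_{ij}=(x_i-y_j)^\top F(x_i-y_j)+(\sigma_i-a_i)+(\tau_j-b_j).
\]
The last two terms are nonnegative in the array. The first is $a_i+b_j-2K_{ij}$. Since $F\succeq0$ and $x_i-y_j=(x_i-y_{j'})-(x_{i'}-y_{j'})+(x_{i'}-y_j)$, it is $\preceq$ three times the sum of its values at $(i,j')$, $(i',j')$ and $(i',j)$. Passing to the array and letting $t\to\infty$, we get almost everywhere
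\[
D(\xi,\eta)\le3\big(D(\xi,\eta')+D(\xi',\eta')+D(\xi',\eta)\big).
\]
By \eqref{eq:sections}, for almost every $(\xi,\eta)$ the pairs with $\xi'\in\Gamma^\eta$ and $\eta'\in\Gamma_\xi\cap\Gamma_{\xi'}$ have positive measure. For these pairs the right-hand side is zero. Hence $D=0$ almost everywhere.

\paragraph{Step 5: the mean vanishes.}
Recall that $\bar Y_{ij}=\act{f_i-f_i^\circ,v_j}$. Take any fixed list $i^1,\dots,i^k$ of sampled rows, with repetitions allowed. By Lemma \ref{lem:gauss}(ii), the quantity
\[
\Av_j\prod_{s}\bar Y_{i^sj}-\sum_{\text{pairings}}\ \prod_{\text{pairs }\{s,s'\}}\Av_j\bar Y_{i^sj}\bar Y_{i^{s'}j}
\]
is negligible. Its mean square is a combination of moments of the array. By Step 2, the same expression with integrals over $\eta$ in place of $\Av_j$ vanishes almost surely. Thus, for almost every $\omega,\xi_1,\xi_2,\dots$, the functions $\bar Y(\xi_a,\cdot)$ are centered and jointly Gaussian.

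Let $\mG_2$ be their closed span in $L^2[0,1]$. An i.i.d.\ sequence in a separable space is almost surely dense in the support of its law, so $\bar Y(\xi,\cdot)\in\mG_2$ for almost every $\xi$. In the same way, almost every function $\bar Z(\cdot,\eta)$ lies in a closed space $\mG_1$ of centered Gaussian variables. By \eqref{eq:sections} and Lemma \ref{lem:rigid} in the appendix, $\bar Y=\bar Z$ almost everywhere.
\medskip

Steps 3--5 show that $\Delta=0$ almost surely. Hence $\lE\Av\Delta_{ij}^2=0$, which contradicts \eqref{eq:contra}. This proves Proposition \ref{prop:main}.\qed

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $d$ from Proposition \ref{prop:main}. We first check that $\rms{\L}\le\delta_1$. The zero matrix is an $(\alpha_1,\alpha_2,\nu_1)$-corruption of $\L$ for $\nu_1=\norm{\M}_\infty+\nu$. Suppose that $\delta:=\rms{\L}>d\nu_1$. Apply the proposition to this corruption, with $\X=\mathbf 0$, and with $\pE$ the evaluation at $\U'=\U$, $\mathbf C'=\mathbf 0$, $W'_{ij}=1$. It gives $\delta\le\delta/4$, which is false.

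Now suppose that $\rms{\X_t-\L}\le\delta_t$ and $\delta_t\ge d\nu$. The system \eqref{eq:system} is satisfied by $\U'=\U$, $\mathbf C'=\V\boldsymbol\Sigma^\top/\delta_t$ and the indicator $\W'$ of the uncorrupted entries. By the proposition, and allowing for rounding, $\rms{\X_{t+1}-\L}\le\delta_t/4+\delta_t/8\le\delta_{t+1}$. The error bounds follow by induction, and there are $O(\beta)$ iterations.

It remains to bound the cost of line 4. Since $\U^\top\U/m$ is within $1/2$ of the identity, the solution above has entries at most $\Lambda^{O(1)}$. Owing to the tolerance in \eqref{eq:pseudo}, every functional with $\pE1=1$ within distance $\Lambda^{-O(1)}$ of the evaluation at this solution is a pseudo-expectation. Here the constants depend on $d$. The conditions \eqref{eq:pseudo} are polynomially many rational linear matrix inequalities of polynomial size. So the ellipsoid method \cite{GLS} finds a pseudo-expectation in time polynomial in $mn\beta$.
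\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
On a suitable probability space, $\L=\U\boldsymbol\Sigma\V^\top$ where each of $\U,\V$ is a standard Gaussian matrix. Fix rational $\alpha_1'\in(\alpha_1,1/4)$ and $\alpha_2'\in(\alpha_2,1/2)$, and let $d$ be the level that Theorem \ref{thm:main} gives for them. Put $s=\lceil C_0(r^2\log(2mn))^d\rceil$ for a large constant $C_0$. By hypothesis $\min\{m,n\}\ge s$.

Partition the rows at random into groups of sizes between $s$ and $2s$, independently of $\U,\V,\M$. Do the same for the columns. Run Algorithm \ref{alg:main} with the fractions $\alpha_1',\alpha_2'$ on each of the resulting blocks, and assemble the answers. There are at most $mn/s^2$ blocks, each costing $(s\beta)^{O(1)}$, which gives the stated time.

By Hoeffding's inequality for sampling without replacement, all blocks are $(\alpha_1',\alpha_2',\nu)$-corruptions, except with probability $2mn\,e^{-\Omega(s)}$. Next consider one group. Each entry of the tensor in \eqref{eq:design} is a centered Gaussian polynomial of degree at most $d$ and variance $O(1/s)$. By hypercontractivity \cite{Janson} and Minkowski's inequality, the norm of this tensor has $L^q$ norm $O((rq)^{d/2}s^{-1/2})$. Take $q=\lceil C_1\log(2mn)\rceil$, and then take $C_0$ large. By Markov's inequality, \eqref{eq:design} fails for a given $t$ with probability at most $e^{-q}$.

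A union bound shows that, with probability at least $1-1/(mn)$, Theorem \ref{thm:main} applies to every block. Each block then has root-mean-square error at most $d\nu$, and so does the whole matrix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the first case, obtain $\widetilde\L$ by changing the signs of the first half of the rows and then of the first half of the columns. It differs from $\L$ exactly on two blocks of size $m/2\times n/2$. Divide each of them into a $2\times2$ checkerboard. Let $\M$ agree with $\widetilde\L$ on the black squares and with $\L$ everywhere else. Then $\M$ differs from each of the two matrices in a quarter of every row and column.

In the second case, obtain $\widetilde\L$ by changing the sign of one column, and let $\M$ take half of that column from each matrix. In both cases $\widetilde\L$ has the law of $\L$, by the symmetry of the Gaussian distribution.
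\end{proof}

\section{Appendix}

\begin{lemma}\label{lem:rigid}
Let $\mG_1,\mG_2$ be closed subspaces of $L^2[0,1]$ consisting of centered Gaussian variables. Let $Y,Z\in L^2([0,1]^2)$ satisfy $Y(\xi,\cdot)\in\mG_2$ and $Z(\cdot,\eta)\in\mG_1$ for almost all $\xi,\eta$. Suppose that $Y=Z$ on a set $\Gamma$ with $\Prob(\Gamma_\xi)\ge1/2+\gamma$ and $\Prob(\Gamma^\eta)>0$ for almost all $\xi,\eta$, where $\gamma>0$. Then $Y=Z$ almost everywhere.
\end{lemma}
\begin{proof}
We find a rectangle on which $Y=Z$, and then extend the equality from it. Let $\mG$ be either of the two spaces. All unit vectors of $\mG$ have the same atomless law. Hence restriction to a set $A$ of positive measure is an isomorphism of $\mG$ onto a closed subspace $\mG|_A$ of $L^2(A)$.

Call $A$ \emph{regular} for $\mG$ if every nonzero $h\in\mG$ has, conditionally on $A$, a law with density at most $4$ with respect to some log-concave law. A log-concave law on $\reals$ with second moment $1$ has fourth moment at most $C$ and gives mass at most $1/8$ to $[-c,c]$, for absolute constants $C,c>0$ \cite{CW}. So there is an absolute constant $\kappa$ such that on every regular set
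\begin{equation}\label{eq:kurt}
\E[h^4\mid A]\le\kappa\,\E[h^2\mid A]^2\qquad\text{for all }h\in\mG .
\end{equation}
Every set of measure at least $1/4$ is regular.

We claim that every set $A$ of positive measure contains a regular set. Let $h_1,h_2,\dots$ be an orthonormal basis of $\mG$. Let $\rho=\Prob(A\mid h_1,h_2,\dots)$, and let $\lambda>0$ be its essential supremum. By martingale convergence there is an event $Q$, saying that $(h_1,\dots,h_N)$ lies in a certain dyadic cube, such that $\Prob(\rho\ge\lambda/2\mid Q)\ge1/2$. Given $Q$, every $h\in\mG$ has a log-concave law. The law of $(h_s)$ given $A\cap Q$ has density $\rho/\E[\rho\mid Q]\le4$ with respect to its law given $Q$. Thus $A\cap Q$ is regular.

Fix $0<\varepsilon<\min\{\gamma,1/(16\kappa)\}$. Since $L^1[0,1]$ is separable, there is a section $B_0=\Gamma_{\xi_0}$ of measure at least $1/2+\gamma$ such that the set $\{\xi:\Prob(B_0\setminus\Gamma_\xi)\le\varepsilon^2\}$ has positive measure. Let $A$ be a subset of this set that is regular for $\mG_1$, and put
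\[
B=\{\eta\in B_0:\ \Prob(A\setminus\Gamma^\eta\mid A)\le\varepsilon\}.
\]
By Markov's inequality $\Prob(B_0\setminus B)\le\varepsilon$. So $\Prob(B)\ge1/2$, and $B$ is regular for $\mG_2$. Within $A\times B$, the support of $\Delta=Y-Z$ occupies at most a fraction $\varepsilon$ of each row and of each column.

Let $P$ be the orthogonal projection of $L^2(B)$ onto $\mG_2|_B$, acting on the variable $\eta$. The rows of $P\Delta$ belong to $\mG_2|_B$. The columns of $\Delta-P\Delta=PZ-Z$ belong to $\mG_1|_A$. By \eqref{eq:kurt} and the Cauchy--Schwarz inequality, each of these two functions has at most a fraction $\sqrt{\kappa\varepsilon}$ of its squared norm on the support of $\Delta$. In $L^2(A\times B)$ this gives $\norm{\Delta}\le2(\kappa\varepsilon)^{1/4}\norm{\Delta}$. Hence $Y=Z$ on $A\times B$.

The common restriction has its rows in $\mG_2|_B$ and its columns in $\mG_1|_A$. It therefore belongs to the Hilbert tensor product $\mG_1|_A\otimes\mG_2|_B$, and is the restriction of some $G\in\mG_1\otimes\mG_2$. We now use three times that a centered Gaussian variable which vanishes on a set of positive measure is zero. For almost every $\eta\in B$, the column $(Z-G)(\cdot,\eta)$ vanishes on $A$, so it is zero. Next, almost every row $(Y-G)(\xi,\cdot)$ vanishes on $\Gamma_\xi\cap B$, which has measure at least $\gamma$, so $Y=G$. Finally, almost every column of $Z-G$ vanishes on $\Gamma^\eta$, so $Z=G$.
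\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BS} E. Ben-Sasson and M. Sudan. Robust locally testable codes and products of codes. \emph{Random Structures \& Algorithms}, 2006.
\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma and J. Wright. Robust principal component analysis? \emph{Journal of the ACM}, 2011.
\bibitem{CR} E. J. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Foundations of Computational Mathematics}, 2009.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\reals^n$. \emph{Mathematical Research Letters}, 2001.
\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM Journal on Optimization}, 2011.
\bibitem{CJSC} Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. \emph{IEEE Transactions on Information Theory}, 2013.
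\bibitem{DS} A. De and R. A. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{STOC}, 2014.
\bibitem{DHPT} I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203, 2024.
\bibitem{DSW} I. Dinur, M. Sudan and A. Wigderson. Robust local testability of tensor products of LDPC codes. \emph{RANDOM}, 2006.
\bibitem{Garber26} D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
\bibitem{GKS} D. Garber, A. Kaplan and S. Sabach. Improved complexities of conditional gradient-type methods with applications to robust matrix recovery problems. arXiv:1802.05581, 2018.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
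\bibitem{HL} S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. \emph{IEEE Transactions on Information Theory}, 2011.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Kall} O. Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.
\bibitem{Kane} D. M. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. \emph{Annals of Probability}, 2017.
\bibitem{KKK} S. Karmalkar, A. Klivans and P. K. Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
\bibitem{KSS} P. K. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
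\bibitem{LS} L. Lov\'asz and B. Szegedy. Random graphons and a weak Positivstellensatz for graphs. \emph{Journal of Graph Theory}, 2012.
\bibitem{MW} C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
\bibitem{MZWG} C. Mu, Y. Zhang, J. Wright and D. Goldfarb. Scalable robust matrix recovery: Frank--Wolfe meets proximal methods. \emph{SIAM Journal on Scientific Computing}, 2016.
\bibitem{NNSAJ} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. \emph{NIPS}, 2014.
\bibitem{NP} D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Annals of Probability}, 2005.
\bibitem{RY} P. Raghavendra and M. Yau. List decodable learning via sum of squares. \emph{SODA}, 2020.
\bibitem{Schm} K. Schm\"udgen. \emph{The Moment Problem}. Springer, 2017.
\bibitem{YPCC} X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. \emph{NIPS}, 2016.
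\end{thebibliography}

\end{document}
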